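\documentclass[11pt]{article}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the oracle inequalities for\\ sign constrained generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For suitable high-dimensional designs, a sign constraint on the regression coefficients can replace the Lasso penalty. Koike and Tanoue established this for general convex losses under a positive eigenvalue condition and a compatibility condition. We give a shorter proof of their oracle inequalities, with the same constants and without a case distinction. The idea is to enlarge one coordinate of the error vector, after which the triangle inequality places it in the cone where the compatibility condition applies. The proof works in any normed space. It also allows a narrower cone, and an example shows that no further narrowing is possible.
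\end{abstract}

\section{Introduction}

When a regression model has more explanatory variables than observations, accurate estimation requires some structure, such as sparsity. The standard way to exploit sparsity is to penalize the loss, as the Lasso \cite{Tib1996} does. The weight of the penalty then has to be tuned.

If the signs of the coefficients are known, one can instead minimize the unpenalized loss over the non-negative orthant. For noiseless linear models this may already identify a sparse vector; see \cite{BEZ2008,DT2010}. For least squares with noise, Meinshausen \cite{M2013} and Slawski and Hein \cite{SH2013} obtained Lasso-type error bounds from two hypotheses on the design. The \textit{positive eigenvalue condition} bounds the design from below on non-negative vectors. The \textit{compatibility condition}, or a restricted eigenvalue condition, does so on a cone of vectors concentrated on the true support. Koike and Tanoue \cite[Theorem 3.1]{KT2017} extended these bounds to convex losses and misspecified models.

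The common obstacle is that the estimation error need not lie in that cone. All three papers deal with it by distinguishing two cases. In \cite{KT2017}, an error inside the cone is handled by the compatibility condition. For an error outside it, a quadratic form is expanded and its cross term is absorbed. This gives a second bound of a different shape, which must then be compared with the first.

A different route is taken in compressed sensing by Kueng and Jung \cite{KJ2018}, and for general norms by Petersen, Bah and Jung \cite{PBJ2020}. There, non-negativity yields a weighted cone inequality up to an additive term proportional to the prediction error (see Lemma 6 in the arXiv version of \cite{KJ2018}). This term is absorbed by assuming a \textit{robust null space property}. The $\ell_1$ version of that property is equivalent to a compatibility condition, but the equivalence in \cite[Proposition 6.1]{PJ2020} changes the constants.

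Our purpose is to prove the theorem of Koike and Tanoue with neither a case distinction nor a change of hypothesis. We also use a cone inequality with an additive term, but we add that term to the modulus of one coordinate on the support. The resulting vector lies in the cone and dominates the error coordinatewise, and its prediction norm is at most twice that of the error. One application of the compatibility condition then finishes the proof. To our knowledge this step is new. The remaining ingredient is localization by convexity, which is standard: see \cite{vdG2008} and Theorem 6.4 of \cite{BvdG2011}, and see e.g.\ \cite{CLL2018} for the variant used here, which stops on the boundary of a ball. No external result is needed.

Section \ref{sec:setting} recalls the framework. Section \ref{sec:main} proves the main theorem and deduces the $\ell_q$-bounds of \cite[Theorem 3.2]{KT2017} from the same construction. Section \ref{sec:example} uses a planar design to show that our cone is optimal and that our hypothesis is strictly weaker than the original one.

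\subsection{Notation}

The standard basis of $\mathbb{R}^p$ is $e_1,\dots,e_p$, and $\|\cdot\|_q$ is the $\ell_q$-norm. A set $S\subset\{1,\dots,p\}$ has cardinality $|S|$ and complement $S^c$. The vector $\beta_S$ agrees with $\beta$ on $S$ and vanishes on $S^c$. The relation $\beta\succeq0$ means that no coordinate of $\beta$ is negative. For $K\geq0$, let
\[
\mathcal{C}(K,S)=\{\gamma\in\mathbb{R}^p:\|\gamma_{S^c}\|_1\leq K\|\gamma_S\|_1\}.
\]

\section{Setting}\label{sec:setting}

The framework is that of \cite{KT2017}, except that the norm need not come from an inner product. Let $(\mathbf{F},\|\cdot\|)$ be a real normed space. Each $f\in\mathbf{F}$ has an empirical loss $L(f)$, which is an integrable real random variable on a probability space $(\Omega,\mathcal{F},P)$. The model case is $L(f)=n^{-1}\sum_{i=1}^n\ell(f(X_i),Y_i)$, with covariates $X_i$, responses $Y_i$ and a loss function $\ell$.

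The expected loss $\bar{L}(f)=E[L(f)]$ is assumed to attain its minimum over $\mathbf{F}$ at some $f^0$, and the excess risk is
\[
\mathcal{E}(f)=\bar{L}(f)-\bar{L}(f^0)\geq0.
\]
Given $\psi_1,\dots,\psi_p\in\mathbf{F}$, write $f_\beta=\sum_{j=1}^p\beta_j\psi_j$ and $C=\max_j\|\psi_j\|^2$, so that $\|f_\beta\|\leq\sqrt{C}\|\beta\|_1$. The estimator is any $\hat\beta\succeq0$ with
\[
L(f_{\hat\beta})=\min_{\beta\succeq0}L(f_\beta),
\]
and $\hat f$ stands for $f_{\hat\beta}$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

Two assumptions concern the loss.

\begin{assumption}[Convexity]\label{convex}
At every sample point, $L(f_\beta)$ is a convex function of $\beta$.
\end{assumption}

\begin{assumption}[Quadratic margin]\label{margin}
For some $c>0$, the inequality $\mathcal{E}(f)\geq c\|f-f^0\|^2$ holds throughout a set $\mathbf{F}_{\mathrm{local}}\subset\mathbf{F}$.
\end{assumption}

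The three conditions on the design come from \cite{vdG2007}, \cite{BRT2009} and \cite{M2013,SH2013}, respectively.

\begin{definition}[Compatibility condition]
The \textit{$(K,S)$-compatibility condition} holds with constant $\phi>0$ if
\[
\phi^2\|\gamma_S\|_1^2\leq|S|\,\|f_\gamma\|^2\qquad\text{for all }\gamma\in\mathcal{C}(K,S).
\]
\end{definition}

\begin{definition}[Restricted eigenvalue condition]
For an integer $N$ with $|S|\leq N\leq p$, the \textit{$(K,S,N)$-restricted eigenvalue condition} holds with constant $\phi>0$ if
\[
\phi^2\|\gamma_{\mathcal{N}}\|_2^2\leq\|f_\gamma\|^2
\]
whenever $\gamma\in\mathcal{C}(K,S)$ and $\mathcal{N}$ consists of $S$ together with $N-|S|$ indices $j\in S^c$ at which $|\gamma_j|$ is largest.
\end{definition}

\begin{definition}[Positive eigenvalue condition]
The \textit{positive eigenvalue condition} holds with constant $\tau>0$ if
\[
\tau\|\beta\|_1\leq\|f_\beta\|\qquad\text{for all }\beta\succeq0.
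\]
\end{definition}

In an inner product space, $\|f_\beta\|^2=\beta^\top\Sigma\beta$ for the Gram matrix $\Sigma$ of $\psi_1,\dots,\psi_p$. By homogeneity, these are then the conditions of \cite{KT2017}.\footnote{Definition 3.3 of \cite{KT2017} prints the normalization $\|\beta_S\|_1=1$ without specifying $S$. We read it as $\|\beta\|_1=1$, in agreement with \cite{M2013,SH2013} and with its use in \cite{KT2017}.} Taking $\beta=e_1$ in the last definition gives $0<\tau\leq\sqrt{C}$.

\subsection{Oracle inequalities}

Let $\beta^*\succeq0$ be any vector whose support $S_*=\{j:\beta^*_j\neq0\}$ has size $s_*\geq1$, and put $f^*=f_{\beta^*}$. The randomness is measured by
\[
v(\beta)=L(f_\beta)-\bar{L}(f_\beta),\qquad
\mathbf{Z}_M=\sup_{\|\beta-\beta^*\|_1\leq M}|v(\beta)-v(\beta^*)|.
\]
The main theorem bounds the $\ell_1$-error and the excess risk.

\begin{theorem}\label{mainthm}
Let Assumptions \ref{convex}--\ref{margin} hold, as well as the positive eigenvalue condition with constant $\tau$. Let $K\geq\sqrt{C}/\tau$, and let the $(K,S_*)$-compatibility condition hold with constant $\phi_*$. For $\lambda>0$, define
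\begin{equation}\label{constants}
\kappa=\frac{12(1+K)^2}{c\phi_*^2},\qquad
\varepsilon_\lambda=4\mathcal{E}(f^*)+\kappa s_*\lambda^2,\qquad
M_\lambda=\frac{\varepsilon_\lambda}{\lambda},
\end{equation}
and assume that $\|\beta-\beta^*\|_1\leq M_\lambda$ implies $f_\beta\in\mathbf{F}_{\mathrm{local}}$. On the event $\{\mathbf{Z}_{M_\lambda}\leq\varepsilon_\lambda\}$,
\begin{equation}\label{oracle}
\|\hat\beta-\beta^*\|_1\leq M_\lambda
\qquad\text{and}\qquad
\mathcal{E}(\hat f)\leq\frac54\varepsilon_\lambda.
\end{equation}
\end{theorem}

\begin{rmk}
Since $\sqrt{C}/\tau\geq1$, the choice $K=3C/\tau^2$ is allowed. It gives Theorem 3.1 of \cite{KT2017}, with the same event and the same constants.
\end{rmk}

\begin{rmk}
The choice $K=\sqrt{C}/\tau$ asks for compatibility on a smaller cone, and it lowers the factor $(1+K)^2$ from order $C^2/\tau^4$ to order $C/\tau^2$. The event is still of the form $\{\mathbf{Z}_M\leq\lambda M\}$, now with a smaller radius $M$.
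\end{rmk}

\begin{rmk}
The requirement $s_*\geq1$ is implicit in \cite{KT2017}, whose proof uses $\phi_*^2\leq s_*C$, and it cannot be dropped. Indeed, take $\mathbf{F}=\mathbb{R}$, $p=1$, $\psi_1=1$, $L(f)=(f-1)^2$ and $\beta^*=0$. Compatibility is then vacuous, $\mathbf{Z}_M=0$ and $\hat\beta=1$, whereas $M_\lambda=4/\lambda$ can be arbitrarily small.
\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{mainthm}]
Let $\beta=\beta^*+\delta$ be the last point of the segment from $\beta^*$ to $\hat\beta$ with $\|\delta\|_1\leq M_\lambda$. Then $\beta\succeq0$. Convexity and $L(\hat f)\leq L(f^*)$ give $L(f_\beta)\leq L(f^*)$, so on the stated event
\begin{equation}\label{risk}
\mathcal{E}(f_\beta)\leq\mathcal{E}(f^*)+v(\beta^*)-v(\beta)\leq\mathcal{E}(f^*)+\varepsilon_\lambda<\tfrac54\varepsilon_\lambda,
\end{equation}
where we used $\mathcal{E}(f^*)<\varepsilon_\lambda/4$. Both $f_\beta$ and $f^*$ belong to $\mathbf{F}_{\mathrm{local}}$, hence
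\begin{equation}\label{pred}
c\|f_\delta\|^2\leq2c\|f_\beta-f^0\|^2+2c\|f^*-f^0\|^2\leq2\mathcal{E}(f_\beta)+2\mathcal{E}(f^*)<3\varepsilon_\lambda.
\end{equation}

Pick $j\in S_*$ and put $\gamma=\delta\pm C^{-1/2}\|f_\delta\|e_j$, with the sign of $\delta_j$ (either sign if $\delta_j=0$). Then $\|f_\gamma\|\leq2\|f_\delta\|$. Since $\gamma_{S_*^c}=\delta_{S_*^c}=\beta_{S_*^c}\succeq0$, the positive eigenvalue condition gives
\begin{equation}\label{cone}
\tau\|\gamma_{S_*^c}\|_1\leq\|f_\delta-f_{\delta_{S_*}}\|\leq\|f_\delta\|+\sqrt{C}\|\delta_{S_*}\|_1=\sqrt{C}\|\gamma_{S_*}\|_1.
\end{equation}
Thus $\gamma\in\mathcal{C}(K,S_*)$. By compatibility and \eqref{pred},
\[
\|\delta\|_1^2\leq\|\gamma\|_1^2\leq(1+K)^2\|\gamma_{S_*}\|_1^2
\leq\frac{4(1+K)^2s_*}{\phi_*^2}\|f_\delta\|^2<\kappa s_*\varepsilon_\lambda\leq M_\lambda^2.
\]
The strict inequality forces $\beta=\hat\beta$. The last display and \eqref{risk} are therefore the two claims in \eqref{oracle}.
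\end{proof}

Because $\gamma$ dominates $\delta$ in modulus in every coordinate, it controls the other $\ell_q$-errors too. With $K=3C/\tau^2$, the next result is Theorem 3.2 of \cite{KT2017}.

\begin{theorem}\label{lqthm}
In Theorem \ref{mainthm}, replace the compatibility condition by the $(K,S_*,2s_*)$-restricted eigenvalue condition with constant $\phi_*$, and assume $f^0=f^*$. On the event $\{\mathbf{Z}_{M_\lambda}\leq\varepsilon_\lambda\}$,
\[
\|\hat\beta-\beta^*\|_q^q\leq\kappa^qs_*\lambda^q\qquad\text{for every }q\in[1,2].
\]
\end{theorem}

\begin{rmk}
The restriction $\phi_*\leq1$ imposed in \cite{KT2017} is not needed. The proof is the familiar tail estimate and interpolation argument of \cite{BRT2009}, with the tail estimate applied to $\gamma$ in place of the error.
\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{lqthm}]
By the Cauchy--Schwarz inequality, the restricted eigenvalue condition implies $(K,S_*)$-compatibility with the same constant. So the preceding proof applies, and we keep its vectors $\delta=\hat\beta-\beta^*$ and $\gamma$. Now $\varepsilon_\lambda=\kappa s_*\lambda^2$ and $\|\delta\|_1\leq\kappa s_*\lambda$.

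Let $\mathcal{N}$ consist of $S_*$ and $s_*$ indices $j\in S_*^c$ at which $|\gamma_j|$ is largest. Outside $\mathcal{N}$ we have $|\gamma_j|\leq\|\gamma_{S_*^c}\|_1/s_*$, so
\[
\|\gamma_{\mathcal{N}^c}\|_2^2\leq\frac{\|\gamma_{S_*^c}\|_1^2}{s_*}\leq\frac{K^2\|\gamma_{S_*}\|_1^2}{s_*}\leq K^2\|\gamma_{\mathcal{N}}\|_2^2.
\]
The restricted eigenvalue condition, $\|f_\gamma\|\leq2\|f_\delta\|$ and \eqref{pred} now give
\[
\|\delta\|_2^2\leq\|\gamma\|_2^2\leq(1+K^2)\|\gamma_{\mathcal{N}}\|_2^2
\leq\frac{4(1+K^2)}{\phi_*^2}\|f_\delta\|^2\leq\kappa\varepsilon_\lambda=\kappa^2s_*\lambda^2.
\]
Finally, H\"older's inequality yields $\|\delta\|_q^q\leq\|\delta\|_1^{2-q}\|\delta\|_2^{2(q-1)}\leq\kappa^qs_*\lambda^q$.
\end{proof}

\section{Application to a planar design}\label{sec:example}

A small design clarifies the role of the threshold $\sqrt{C}/\tau$. Fix $\tau\in(0,1]$, let $\mathbf{F}$ be the Euclidean plane, and take
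\[
\psi_1=(1,0),\qquad\psi_2=\bigl(\tau,\sqrt{1-\tau^2}\bigr),\qquad\psi_3=\bigl(\tau,-\sqrt{1-\tau^2}\bigr).
\]
Here $C=1$, and the first coordinate of $f_\beta$ shows that
\begin{equation}\label{first}
\|f_\beta\|\geq|\beta_1+\tau(\beta_2+\beta_3)|.
\end{equation}
Hence the positive eigenvalue condition holds with constant $\tau$, with equality at $\beta=e_2+e_3$. We use the noiseless loss $L(f)=\|f-f^*\|^2$. Assumptions \ref{convex}--\ref{margin} then hold with $c=1$ and $\mathbf{F}_{\mathrm{local}}=\mathbf{F}$, while $f^0=f^*$ and $\mathbf{Z}_M=0$ for all $M$.

\begin{example}[The threshold cannot be lowered]
Let $\beta^*=e_1$ and $0\leq K<1/\tau$. By \eqref{first}, the $(K,S_*)$-compatibility condition holds with constant $1-K\tau$. The vector $\hat\beta=(e_2+e_3)/(2\tau)$ has zero loss, so it is a constrained minimizer. Its error is $\|\hat\beta-\beta^*\|_1=1+1/\tau$, although $M_\lambda\to0$ as $\lambda\to0$. Thus the conclusion of Theorem \ref{mainthm} fails for every $K<\sqrt{C}/\tau$, and it would fail with any other finite value of $\kappa$.
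\end{example}

\begin{example}[The hypothesis is strictly weaker]
Let $\beta^*=e_2$ and $1/2<\tau<1$. The kernel of $\beta\mapsto f_\beta$ is spanned by $(-2\tau,1,1)^\top$. By compactness, $(K,S_*)$-compatibility holds with some positive constant exactly when this vector is outside $\mathcal{C}(K,S_*)$, that is, when $K<1+2\tau$. Since
\[
1/\tau<1+2\tau<3<3/\tau^2,
\]
Theorem \ref{mainthm} applies with $K=1/\tau$, whereas the compatibility hypothesis of \cite{KT2017} fails.
\end{example}

\section{Conclusion}

The error of a sign-constrained estimator may lie outside the compatibility cone, but enlarging a single coordinate moves it inside at the cost of a factor two in the prediction norm. Together with one use of convexity, this proves the oracle inequalities of Koike and Tanoue with their original constants. The same argument needs no inner product and lowers the required cone constant from $3C/\tau^2$ to the optimal value $\sqrt{C}/\tau$.

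\end{document}
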